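# Identification of Optimal Dynamic Treatment Regimes in the Presence of Serially Dependent Nonadherence

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) selects a patient's treatments over several stages. When only prescribed or reported treatments are recorded, estimators of the optimal DTR can be corrected with a model for adherence. We ask whether exact knowledge of that model is enough. For one stage, it suffices that the record is right more often than not. We show that this rule fails once adherence depends on past adherence, and we find its exact replacement. Suppose that each of $K$ binary treatments differs from the record with conditional probability at most $\epsilon$. This probability may depend on the last $m$ discrepancies, and arbitrarily on covariates and prescriptions. The optimal DTR is identified for all such mechanisms if and only if $\epsilon$ lies below the first root of an explicit polynomial. With $m=1$, identification holds at every horizon exactly when $\epsilon\le 3-2\sqrt2\approx0.172$. With unrestricted memory, the threshold is $1-2^{-1/K}$. Below the threshold we give unbiased G-estimating equations and determine how the minimax regret grows as the threshold is approached. Above it, the data can be useless for choosing a regime.

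## 1 Introduction

Dynamic treatment regimes formalize the adjustment of treatment to a patient's evolving condition. Standard estimators of the optimal DTR, including G-estimation, assume that the treatments in the data are the treatments that were taken [10, 12]. Often the data contain only a prescription or a self-report. Spicker, Wallace and Yi [14] modify G-estimation for this setting using a model for adherence, which may be estimated, borrowed from another study, or posited in a sensitivity analysis. They remark that one of their simplifying conditions may fail when adherence is related across stages, in which case the modified contrast function is to be specified directly.

This raises a question that precedes the choice of estimator. If the adherence mechanism is known perfectly, dependence included, do the data determine the optimal DTR? With one stage, the classical matrix method recovers the treatment effect whenever the two misclassification probabilities sum to less than one [1]. It is natural to expect that applying this requirement at every stage will suffice.

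Related work does not settle the matter. Bian, Zhou and Cui [2] identify policy values in Markov decision processes with hidden actions. They do not need known error rates, but their surrogate is generated from the current state and action alone. Wang, Chan and Gao [16] allow Markov compliance, with one-sided nonadherence and measured uptake. Instrumental variable methods for DTRs also use the treatment received [4]. The closest mathematical work concerns denoising for channels with memory, where a block transition matrix is inverted for a given noise law [5, 18]. For additive noise independent of the input, that matrix is diagonalized by the Fourier transform, a fact that we use in our counterexamples. It is not available when adherence depends on the prescriptions.

We determine the exact rate of nonadherence up to which identification is guaranteed, for every number of stages and every length of memory. The result follows from a sharp bound on the inverse of the adherence matrix, which also governs the cost of estimation. Its proof is an induction on ratios, in the spirit of Shearer's analysis of the local lemma [13, 15], but with noncommuting matrices in place of probabilities. To our knowledge, neither the bound nor the thresholds have appeared before.

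## 2 Methodology

### 2.1 Optimal Dynamic Treatment Regimes

At stage $j=1,\dots,K$, covariates $X_j$ are measured and a treatment $A_j\in\{0,1\}$ is taken. The outcome is $Y=X_{K+1}$, with larger values preferred. Overbars denote histories, and we abbreviate $X=\bar X_K$ and $\bar A=\bar A_K$. A regime $d$ selects each $A_j$ from $(\bar X_j,\bar A_{j-1})$, and its value $V(d)$ is the mean outcome if it is followed. As in [14], regimes refer to the treatments actually taken.

For $a\in\{0,1\}^K$, let $G_a$ be the law of $(X,Y)$ obtained by composing the conditional laws of $X_{j+1}$ given $(\bar X_j,\bar A_j)$, with treatments fixed at $a$. We assume consistency and no unmeasured confounding, so that the g-formula holds [11]:

$$V(d)=\sum_a\int y\,I\{d(x)=a\}\,G_a(dx,dy).\tag{1}$$

Here $d(x)$ is the treatment sequence that $d$ produces along the covariate path $x$. The *regret* of $d$ in a class $\mathcal D$ is $\max_{d'\in\mathcal D}V(d')-V(d)$. Every class that we consider contains the $2^K$ static regimes.

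### 2.2 Prescribed, Actual, and Reported Treatments

The actual treatments are never observed. In the *prescribed design*, we observe $(X,\bar A^*,Y)$, where the prescription $A_j^*$ precedes $A_j$. In the *reported design*, we observe $(X,\bar A^{**},Y)$, where the report $A_j^{**}$ follows $A_j$. To handle both at once, let $U_j$ be the earlier member of the pair, so that $U_j=A_j^*$ in the first design and $U_j=A_j$ in the second. Let $Z_j$ indicate that the two members differ. We call the event $Z_j=1$ a *lapse*.

**Condition 2.1.** *Given the past, the law of $X_{j+1}$ depends only on $(\bar X_j,\bar A_j)$. Given the past, including $X_j$, the event $U_j=u_j$ has probability $g_j(u_j\mid\bar X_j,\bar U_{j-1})>0$.*

The first part says that prescriptions and reports have no direct effect on the patient. The second says that prescribers do not see past lapses or, in the reported design, that reports do not alter later treatment. We write $g(u\|x)=\prod_jg_j(u_j\mid\bar x_j,\bar u_{j-1})$.

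### 2.3 The Adherence Matrix

The *adherence mechanism* is the collection of probabilities

$$e_j(\bar x_j,\bar u_j,\bar z_{j-1})=\mathrm P(Z_j=1\mid\bar X_j=\bar x_j,\bar U_j=\bar u_j,\bar Z_{j-1}=\bar z_{j-1}),$$

which we take to be known. For each covariate path $x$, it defines a $2^K\times2^K$ stochastic matrix

$$M_x(u,u\oplus z)=\prod_{j=1}^Ke_j^{z_j}(1-e_j)^{1-z_j},$$

where $\oplus$ is addition modulo two. A mechanism is *identifying* if, among laws that satisfy Condition 2.1 and have this mechanism, the observed distribution determines every $G_a$. By (1), it then determines the value of every regime, and hence the optimal DTR.

**Lemma 1.** *If $M_x$ is invertible for all $x$, the mechanism is identifying. If $M_x$ is constant in $x$ and singular, the optimal DTR is not identified.*

Throughout, $\|\cdot\|$ denotes the maximum norm of a vector and the maximum absolute row sum of a matrix.

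## 3 Identification with Serially Dependent Nonadherence

### 3.1 The Identification Threshold

We restrict the mechanism in two ways, using constants $0<\epsilon<1$ and $m\ge1$.

**Condition 3.1.** *For all stages and histories, $e_j\le\epsilon$.*

**Condition 3.2.** *Each $e_j$ depends on past lapses only through $z_{j-m},\dots,z_{j-1}$.*

Dependence on the stage, the covariates and the entire history $\bar U_j$ is unrestricted. The covariates may themselves respond to the unobserved treatments. When $m\ge K-1$, Condition 3.2 imposes nothing.

Define polynomials in $\epsilon$ by $D_k=1$ for $k\le0$ and

$$D_k=(1-\epsilon)D_{k-1}-\epsilon D_{k-m-1},\qquad k\ge1.\tag{2}$$

Let $\epsilon_{K,m}$ be the smallest positive root of $D_K$. Lemma 3 in the Appendix shows that it exists, is simple, and decreases in $K$.

One mechanism plays a special role. In the *refractory mechanism*, a lapse has probability $\epsilon$, except that no lapse occurs in the $m$ stages that follow a lapse. It describes a patient who is careful for a while after each slip.

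**Theorem 1.** *Suppose that Condition 2.1 holds, in either design.*

*(a) If $\epsilon<\epsilon_{K,m}$, every mechanism satisfying Conditions 3.1 and 3.2 is identifying, and*

$$\|M_x^{-1}\|\le1/D_K\quad\text{for all }x.$$

*The refractory mechanism attains this bound.*

*(b) If $\epsilon\ge\epsilon_{K,m}$, there is a mechanism satisfying both conditions, and two laws with this mechanism and a binary outcome, that have the same observed distribution. At any sample size, every estimated regime has expected regret at least $1/2$ under one of them.*

Regret $1/2$ is what one obtains by picking a static regime at random in this example, so the data are of no use. The substance of the theorem is part (a): dependence on covariates and prescriptions, however complicated, cannot produce a mechanism worse than the refractory one.

**Corollary 1.** *If $m\ge K-1$, then $\epsilon_{K,m}=1-2^{-1/K}$. For fixed $m$, all mechanisms satisfying Conditions 3.1 and 3.2 are identifying at every horizon if and only if*

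$$\frac{\epsilon}{(1-\epsilon)^{m+1}}\le\frac{m^m}{(m+1)^{m+1}}.\tag{3}$$

*For $m=1$ this reads $\epsilon\le3-2\sqrt2$. As $m\to\infty$, the largest admissible $\epsilon$ is asymptotic to $c/m$, where $c=e^{-1-c}\approx0.278$.*

With unrestricted memory, the guarantee therefore requires that a whole course be more likely than not to be free of lapses. With finite memory, a fixed positive lapse rate is tolerated at every horizon, even though almost all patients may eventually lapse. The right side of (3) is Shearer's constant for $m$-dependent sequences of events [13, 15].

### 3.2 G-Estimation Below the Threshold

Following the matrix method, assign each patient one signed weight for each treatment sequence $a$:

$$W(a)=\frac{M_X^{-1}(a,\bar A^*)}{g(\bar A^*\|X)}\quad\text{(prescribed)},\qquad W(a)=\frac{M_X^{-1}(\bar A^{**},a)}{g(a\|X)}\quad\text{(reported)}.$$

We take $g$ to be known for estimation. Let $E^\circ$ denote expectation in an ideal trial, in the same population, whose actual treatments are observed fair coin tosses.

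**Theorem 2.** *Suppose that Conditions 2.1, 3.1 and 3.2 hold with $\epsilon<\epsilon_{K,m}$.*

*(a) For any $\Phi$ such that the summands are integrable,*

$$E\Big[2^{-K}\sum_aW(a)\Phi(X,a,Y)\Big]=E^\circ[\Phi(X,\bar A,Y)].$$

*(b) Suppose that $Y\in[0,1]$, that the $U_j$ are fair coin tosses, and that $\mathcal D$ is finite. Let $\mathcal R_n$ be the minimax expected regret over all such laws, for estimators in $\mathcal D$ that use $n$ independent patients and the known mechanism. Then*

$$\frac1{12}\min\Big\{1,\frac1{D_K\sqrt n}\Big\}\le\mathcal R_n\le\frac{2^{K+1}\sqrt{2\log(2|\mathcal D|)}}{D_K\sqrt n}.$$

In part (a), take $\Phi$ to be the stacked estimating function of ordinary G-estimation [12], with treatment probabilities $1/2$. The weighted function has the same expectation as in the ideal trial, at every parameter value. With correctly specified contrasts, it is thus unbiased for any working treatment-free model, and its expectation has a unique root whenever that of the ideal trial does. Pseudo outcomes are evaluated at each candidate sequence $a$, so they need no approximation when past treatment is a tailoring variable. The price is $2^K$ terms per patient.

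Part (b) is sharp in $n$ and $\epsilon$ for fixed $K$ and $\mathcal D$. Since the root of $D_K$ is simple, the sample size needed for a given small regret grows as $(\epsilon_{K,m}-\epsilon)^{-2}$.

### 3.3 Estimation Above the Threshold

An exactly singular matrix may appear to be a coincidence that can be ignored. However, if adherence varies continuously with a covariate, the determinant can change sign across the population. This property survives small perturbations of the mechanism.

**Theorem 3.** *Suppose that the only covariate is $X_1$, uniform on $[0,1]$, and that the $U_j$ are fair coin tosses. Suppose that Condition 3.1 holds, that $x\mapsto M_x$ is Lipschitz, and that $\det M_0>0>\det M_1$. Then there is $c>0$ such that, for every $n$, every estimator has expected regret at least $cn^{-1/3}$ under some law with a binary outcome. This holds even when $\mathcal D$ contains only the static regimes. For every $\epsilon>\epsilon_{K,m}$, there is such a mechanism satisfying Conditions 3.1 and 3.2.*

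The threshold therefore also marks the loss of the root-$n$ guarantee.

### 3.4 Weak and Persistent Dependence

Under the refractory mechanism, a lapse makes the next one less likely. An analyst may instead believe that dependence is weak, or that lapses encourage further lapses. The next result shows how far these beliefs help.

**Theorem 4.** *Suppose that Condition 2.1 holds and that $0<\eta\le\epsilon<1/2$.*

*(a) Consider the mechanisms that satisfy Conditions 3.1 and 3.2 with $m=1$, and in which changing $z_{j-1}$ changes $e_j$ by at most $\eta$. All are identifying at every horizon if and only if $\sqrt{2\epsilon}+\sqrt\eta\le1$.*

*(b) Suppose that $e_j=e_j(\bar x_j,u_j,z_{j-1})$, with $e_j(\bar x_j,u_j,0)\le e_j(\bar x_j,u_j,1)<1/2$. Then the mechanism is identifying at every horizon.*

*(c) For all sufficiently large $K$, there is a mechanism under which the optimal DTR is not identified, although every $e_j$ lies in $[\epsilon-\eta,\epsilon]$ and is nondecreasing in the past lapses.*

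Part (a) interpolates between the classical threshold $1/2$, as $\eta\to0$, and $3-2\sqrt2$, at $\eta=\epsilon$. Part (b) restores the classical threshold for a common model of persistence. Part (c) shows that persistence offers no such protection when memory is long, however weak the dependence.

### 3.5 Multiple Treatment Alternatives

With $q$ treatments, labelled modulo $q$, let $Z_j$ be the later member of the pair minus $U_j$. A lapse is now the event $Z_j\ne0$.

**Theorem 5.** *Suppose that Condition 2.1 holds and that $q\ge4$. Consider the mechanisms with lapse probabilities at most $\epsilon$, in which the law of $Z_j$ depends on $\bar Z_{j-1}$ only through $Z_{j-1}$. All are identifying at every horizon if and only if $\epsilon\le(2-\sqrt2)/4\approx0.146$. This condition is sufficient for every $q$.*

## 4 Numerical Illustrations

### 4.1 Thresholds by Horizon and Memory

Table 1 gives roots of (2), with the limits from Corollary 1.

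**Table 1.** The threshold $\epsilon_{K,m}$.

| Memory | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K\to\infty$ |
|---|---|---|---|---|---|---|
| $m=1$ | 0.500 | 0.293 | 0.237 | 0.213 | 0.201 | 0.172 |
| $m=2$ | 0.500 | 0.293 | 0.206 | 0.172 | 0.152 | 0.106 |
| $m=3$ | 0.500 | 0.293 | 0.206 | 0.159 | 0.136 | 0.077 |
| Unrestricted | 0.500 | 0.293 | 0.206 | 0.159 | 0.129 | 0 |

A lapse rate of $10\%$ is safe at every horizon when $m\le2$. With unrestricted memory, it is safe for six stages but not for seven.

### 4.2 A Two-Stage Regime

Take two stages, no covariates, fair coin prescriptions, and a binary outcome with

$$E[Y\mid A_1,A_2]=\tfrac12\{1+t(1-2A_1)(1-2A_2)\},\qquad|t|\le1.$$

The second-stage contrast is $-t+2tA_1$, which has the linear form used in the fourth simulation of [14]. It is best to repeat the first treatment if $t>0$, and to switch if $t<0$.

Let a lapse have probability $1/3$, reduced to $1/6$ immediately after a lapse. The patterns $00,01,10,11$ then have probabilities $8/18,4/18,5/18,1/18$. An even number of lapses has probability exactly $1/2$, so $Y$ is a fair coin independent of the prescriptions, whatever the value of $t$.

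Conditions 3.1 and 3.2 of [14] hold here, all adherence probabilities are known, and the modified contrast can be specified correctly. Their estimating function is unbiased, but every $t$ gives a root of its expectation. Uniqueness of the root, used in the proof of their Theorem 1, is thus an additional requirement, and majority adherence does not imply it.

If the probability after a lapse is reduced to zero, then $E[(-1)^{Z_1+Z_2}]=-1/9$. Independent lapses with the same marginal rates would give $5/27$. A matrix correction that uses the true marginal rates but assumes independence therefore converges to $-3t/5$, and selects the worst regime.

## 5 Discussion

An exactly known adherence mechanism need not determine the optimal DTR, even when patients usually follow each prescription. The tolerable rate depends on how long a lapse is remembered. Theorem 1 gives a guarantee that can be checked from a bound on the rate and a bound on the memory. It applies to each mechanism posited in a sensitivity analysis, and to mechanisms imported from external validation studies.

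The thresholds are worst-case statements with unrestricted contrasts. Particular mechanisms above them can be identifying. For instance, if patients not prescribed treatment cannot obtain it, then $M_x$ is triangular and, under Condition 3.1, invertible. Parametric contrasts or an internal validation sample can also restore identification, although Section 4.2 shows that a simple linear contrast need not do so. We have not determined the optimal dependence on $K$ of the constants in Theorem 2, or the exact threshold for three treatments.

## Appendix A: Proofs of Results

Write $\chi(a)=(-1)^{a_1+\dots+a_K}$. If the lapse probabilities depend on neither $x$ nor $u$, then $M$ is symmetric and doubly stochastic, and $M\chi=E[\chi(\bar Z)]\chi$. We also use the Neumann series bound: if $\|N-I\|\le b<1$, then $N$ is invertible and $\|N^{-1}\|\le1/(1-b)$ [7].

All lower bounds rest on the following instance of Le Cam's two-point method [9].

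**Lemma 2.** *Let the $U_j$ be fair coin tosses, and let $X=X_1$ be the only covariate. For $|f|\le1$, let $\mathrm P_\pm$ be the laws under which $Y$ is binary with conditional mean $\{1\pm f(X,\bar A)\}/2$. Let $\sigma$ be the conditional mean of $f(X,\bar A)$ given $X$ and the recorded treatments, and put*

$$\Delta=\tfrac12\big\{\max_aEf(X,a)-\min_aEf(X,a)\big\}.$$

*Under one of the two laws, any estimator has expected regret at least $\frac\Delta2\{1-\sqrt{2nE\sigma^2}\}$.*

*Proof.* Every regime satisfies $V_+(d)+V_-(d)=1$. Comparing with the best static regime under each law, its two regrets are nonnegative and sum to at least $\Delta$. The two expected regrets therefore sum to at least $\Delta(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the observed samples. One observation has Hellinger affinity $E\sqrt{1-\sigma^2}\ge1-E\sigma^2$. Hence $\mathrm{TV}^2\le1-(1-E\sigma^2)^{2n}\le2nE\sigma^2$. ∎

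Viewing $f(x,\cdot)$ as a vector, the two designs give, respectively,

$$\sigma=(M_Xf)(\bar A^*),\qquad\sigma=\frac{(M_X^\top f)(\bar A^{**})}{(M_X^\top\mathbf1)(\bar A^{**})}.\tag{4}$$

**Proof of Lemma 1.** By Condition 2.1, the joint law factors as

$$\mathrm P(dx,\bar U=u,\bar U\oplus\bar Z=v,dy)=g(u\|x)M_x(u,v)G_a(dx,dy),$$

where $a=v$ in the prescribed design and $a=u$ in the reported design. Summing over the unobserved sequence and using $M_x^{-1}M_x=M_xM_x^{-1}=I$ gives

$$E[W(a)\phi(X,Y)]=\int\phi\,dG_a\tag{5}$$

whenever $W(a)\phi$ is integrable. Truncating to sets of $x$ on which the weights are bounded shows that these integrals determine $G_a$.

In the prescribed design, $g$ is an observed conditional law, so $G_a$ is identified. In the reported design, the same calculation gives $E[M_X^{-1}(\bar A^{**},a)\phi]=E[I(\bar A=a)\phi]$. This identifies the law of $(X,\bar A,Y)$, and so both $g$ and $G_a$.

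Conversely, let $M$ be constant and singular. Choose $f$ with $\|f\|=1$ such that $Mf=0$ in the prescribed design, or $M^\top f=0$ in the reported design. Since $M$ is stochastic, in either case $\min f\le0\le\max f$. Lemma 2 applies with $\sigma=0$ and $\Delta\ge1/2$. The two laws have the same observed distribution and no common optimal regime. ∎

Both lemmas hold for $q$ treatments, with uniform assignment replacing fair coins.

**Lemma 3.** *The roots $\epsilon_{K,m}$ exist, are simple, and satisfy $1/2=\epsilon_{1,m}>\epsilon_{2,m}>\cdots$. Moreover, $D_1,\dots,D_K$ are all positive if and only if $\epsilon<\epsilon_{K,m}$.*

*Proof.* Put $r_k=D_k/D_{k-1}$, so that $r_k=1$ for $k\le0$ and

$$r_k=1-\epsilon-\frac{\epsilon}{r_{k-1}\cdots r_{k-m}}.\tag{6}$$

We have $r_1=1-2\epsilon$. For $k\ge2$, suppose that $r_1,\dots,r_{k-1}$ are positive and decreasing on $[0,\epsilon_{k-1,m})$. On this interval, (6) shows that $r_k$ starts at one and has derivative at most $-1$. At the right endpoint, $D_{k-1}$ vanishes while $D_{k-m-1}$ is positive. Thus $r_k=1-\epsilon-\epsilon D_{k-m-1}/D_{k-1}\to-\infty$. It follows that $D_k$ has exactly one root in the interval. This root is simple, and $D_k$ is positive before it and negative after it. Induction completes the proof. ∎

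**Proof of Theorem 1.** Fix $x$ and suppose that $\epsilon<\epsilon_{K,m}$. By Lemma 3 and (2), the sequence $D_k$, $k\le K$, is positive and nonincreasing.

*Step 1: a matrix recursion.* A *state* $s\in\{0,1\}^m$ lists the last $m$ lapse indicators, oldest first. The initial state is $0$, and entries that refer to stages before the first are ignored by the mechanism. Write $s{\cdot}z$ for the state obtained by dropping the oldest entry and appending $z$.

Let $\ell(s,s')\in\{0,\dots,m\}$ be the least $\ell$ such that $s$ and $s'$ agree in their last $m-\ell$ entries. If $\ell(s,s')\ge1$, then $\ell(s{\cdot}z,s'{\cdot}z)=\ell(s,s')-1$.

Let $M_k^s$ be the $2^K\times2^K$ matrix that leaves the first $K-k$ coordinates of $u$ unchanged and runs the mechanism on the last $k$ stages, starting in state $s$. Thus $M_0^s=I$ and $M_K^0=M_x$.

For a given $k$, put $j=K-k+1$. Let $P$ be the permutation matrix that flips coordinate $j$, and let $E^s$ be diagonal with entries $e_j(\bar x_j,\bar u_j,s)$. Conditioning on $Z_j$ gives

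$$M_k^s=(I-E^s)M_{k-1}^{s\cdot0}+E^sM_{k-1}^{s\cdot1}P.$$

The matrix $M_{k-1}^0$ is block diagonal, with blocks indexed by $\bar u_j$. Each $E^s$ is a multiple of the identity on each block, so the two commute. When $M_{k-1}^0$ is invertible, define $T_{k-1}^s=(M_{k-1}^0)^{-1}M_{k-1}^s$. Abbreviating this to $T^s$, we obtain

$$M_k^s=M_{k-1}^0N^s,\qquad N^s=(I-E^s)T^{s\cdot0}+E^sT^{s\cdot1}P.\tag{7}$$

*Step 2: the inductive claims.* We show, for $k=0,\dots,K$, that $M_k^0$ is invertible and that

$$\|(M_k^0)^{-1}\|\le1/D_k,\tag{8}$$

$$D_k\|T_k^s-I\|\le D_{k-\ell(s,0)}-D_k,\tag{9}$$

$$D_k\|T_k^s-T_k^{s'}\|\le2\{D_{k-\ell(s,s')}-D_k\}.\tag{10}$$

These are immediate for $k=0$. Assume them for $k-1$, and put $\delta=D_{k-1}$ and $F=D_{k-m-1}$. By (2) and (9),

$$\delta-D_k=\epsilon(\delta+F),\qquad\delta\|T^s\|\le F\ \text{ for all }s.\tag{11}$$

Since $T^0=I$, we have $N^0-I=E^0(T^{0\cdot1}P-I)$. Therefore

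$$\|N^0-I\|\le\epsilon(1+F/\delta)=1-D_k/\delta<1.$$

So $N^0$ is invertible and $\|(N^0)^{-1}\|\le\delta/D_k$, which proves (8). Also $T_k^s=(N^0)^{-1}N^s$, and so

$$D_k\|T_k^s-T_k^{s'}\|\le\delta\|N^s-N^{s'}\|.\tag{12}$$

*Step 3: reduction to four cases.* Let $\ell=\ell(s,s')\ge1$, since there is nothing to prove when $\ell=0$. Each row of $N^s-N^{s'}$ is affine in the corresponding diagonal entries $(e,e')\in[0,\epsilon]^2$ of $E^s$ and $E^{s'}$. Its absolute sum is convex in $(e,e')$, so it is maximized at a corner. With $H=T^{s\cdot0}-T^{s'\cdot0}$, it follows that $\|N^s-N^{s'}\|\le\max_i\|C_i\|$, where

$$\begin{aligned}
C_1&=H,\\
C_2&=(1-\epsilon)H+\epsilon(T^{s\cdot1}-T^{s'\cdot1})P,\\
C_3&=(1-\epsilon)H+\epsilon(T^{s\cdot1}P-T^{s'\cdot0}),\\
C_4&=(1-\epsilon)H+\epsilon(T^{s\cdot0}-T^{s'\cdot1}P).
\end{aligned}$$

Put $\kappa=D_{k-\ell}-\delta$. Then $0\le\kappa\le F$, and by (11),

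$$D_{k-\ell}-D_k=\kappa+\epsilon(\delta+F).\tag{13}$$

The inductive form of (10) gives $\delta\|T^{s\cdot z}-T^{s'\cdot z}\|\le2\kappa$ for $z=0,1$. Together with (11), this yields $\delta\|C_i\|\le2\kappa+2\epsilon F$ for all $i$. Equations (12) and (13) now prove (10).

For (9), take $s'=0$, so that $T^{s'\cdot0}=I$. The inductive form of (9) gives $\delta\|H\|\le\kappa$ and $\delta\|T^{s\cdot0}\|\le\delta+\kappa$. Hence

$$\begin{aligned}
\delta\|C_1\|&\le\kappa,\\
\delta\|C_2\|&\le(1-\epsilon)\kappa+2\epsilon\kappa\le\kappa+\epsilon F,\\
\delta\|C_3\|&\le(1-\epsilon)\kappa+\epsilon(F+\delta),\\
\delta\|C_4\|&\le(1-\epsilon)\kappa+\epsilon(\delta+\kappa+F)=\kappa+\epsilon(\delta+F).
\end{aligned}$$

Each bound is at most the quantity in (13), so (12) proves (9). This completes the induction. Taking $k=K$ in (8) and applying Lemma 1 gives the bound and the identification claim in part (a).

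*Step 4: sharpness.* Under the refractory mechanism, the first stage either has no lapse, or has a lapse followed by $m$ stages without one. Thus $E[\chi(\bar Z)]$, as a function of the horizon, satisfies (2) with the same initial values. It follows that $M\chi=D_K\chi$, which gives equality in part (a).

If $\epsilon\ge\epsilon_{K,m}$, use the refractory mechanism with rate $\epsilon_{K,m}$. Lemma 2 with $f=\chi$ has $\sigma=0$ and $\Delta=1$, proving part (b). ∎

**Proof of Corollary 1.** For $K\le m+1$, (2) gives $D_K=2(1-\epsilon)^K-1$.

By Theorem 1 and Lemma 3, the guarantee holds at every horizon exactly when all the $r_k$ are positive. We claim that this is equivalent to the existence of $\lambda\in(0,1)$ with $\lambda=1-\epsilon-\epsilon\lambda^{-m}$.

Given such a $\lambda$, induction in (6) gives $r_k\ge\lambda$. Conversely, suppose that all the $r_k$ are positive. The right side of (6) is increasing in the earlier ratios and $r_1<1$, so $r_k$ is nonincreasing in $k$. Positivity also forces $r_{k-1}\cdots r_{k-m}>\epsilon$. The limit of $r_k$ is therefore positive, and it solves the equation.

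The equation is $\lambda^m(1-\epsilon-\lambda)=\epsilon$. Its left side vanishes at zero and has maximum $m^m(1-\epsilon)^{m+1}/(m+1)^{m+1}$, which gives (3). At equality in (3),

$$m\epsilon=(1-\epsilon)^{m+1}\{m/(m+1)\}^{m+1}\le1.$$

Every limit point $c$ of $m\epsilon$ thus solves $c=e^{-1-c}$, which has a unique solution. ∎

**Proof of Theorem 2.** Part (a) follows by summing (5) over $a$, since the ideal trial has law $2^{-K}G_a(dx,dy)$.

For the upper bound in part (b), we use value search [8, 17]. Let $\widehat V(d)$ be the sample mean of $YW(d(X))$, and let $\widehat d$ maximize it over $\mathcal D$. By (1) and (5), $\widehat V(d)$ is unbiased. By Theorem 1, its summands are bounded in absolute value by $B=2^K/D_K$. Hoeffding's lemma and the sub-Gaussian maximal inequality [3, 6] give

$$E\max_{d\in\mathcal D}|\widehat V(d)-V(d)|\le B\sqrt{2\log(2|\mathcal D|)/n}.$$

The expected regret of $\widehat d$ is at most twice this quantity.

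For the lower bound, use the refractory mechanism, constant covariates, and $f=t\chi$ with $t=\min\{1,1/(D_K\sqrt{8n})\}$. In Lemma 2, $\Delta=t$ and $\sigma^2=t^2D_K^2$. The expected regret is at least $t/4$, and $\sqrt8<3$. ∎

**Proof of Theorem 3.** By continuity, $M_{x_0}$ is singular for some $x_0$. Take a null vector $f_0$ with $\|f_0\|=1$, as in the proof of Lemma 1. Let $J\subseteq[0,1]$ be an interval of length $h$ containing $x_0$, and put $f(x,a)=f_0(a)I(x\in J)$. Then $\Delta\ge h/2$.

In (4), the denominator is at least a diagonal entry of $M_x$, and so is at least $(1-\epsilon)^K$. The Lipschitz condition therefore gives $E\sigma^2\le Ch^3$ in both designs, for a constant $C\ge1$. With $h=(8Cn)^{-1/3}$, Lemma 2 gives expected regret at least $h/8$.

For existence, consider the refractory mechanism at rate $\epsilon_{K,m}$. For each $S\subseteq\{1,\dots,K\}$, the function $\prod_{j\in S}(-1)^{a_j}$ is an eigenvector, and these functions form a basis. The corresponding eigenvalue is computed by (2), with the minus sign replaced by a plus sign at stages outside $S$.

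Let $\tilde r_k$ be the successive ratios in this modified recursion. Induction in (6) gives $\tilde r_k\ge r_k$ for $k\le K$. The inequality is strict at a step with a plus sign, and at every later step. Since $r_1,\dots,r_{K-1}>0=r_K$, every eigenvalue with $S\ne\{1,\dots,K\}$ is positive.

The remaining eigenvalue, $D_K$, changes sign at $\epsilon_{K,m}$. Hence $\det M<0$ at some slightly larger rate $\epsilon'\le\epsilon$. The refractory mechanism with rate $\epsilon'x$ has all the required properties. ∎

The remaining converses use the following observation. Suppose that a real $2\times2$ matrix $\Gamma$ has nonreal eigenvalues $\varrho e^{\pm i\theta}$, with $0<\theta<\pi$. The first coordinate of $\Gamma^K\mathbf1$ has the form $c\varrho^K\cos(K\theta+\varphi)$ with $c\ne0$, so it is negative for some $K$. In our applications, this coordinate is an eigenvalue of $M$ with a fixed eigenvector. Scaling all lapse probabilities toward zero moves it continuously to one. Some scaled mechanism is therefore singular, and Lemma 1 applies.

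**Proof of Theorem 4.** *(a)* For $m=1$, equation (7) reads $N^s=I-E^s(I-T_{k-1}^1P)$. Put $\omega=\sqrt{2\epsilon}$, and suppose that $\eta\le(1-\omega)^2$. We show by induction that $M_k^0$ is invertible and $1+\|T_k^1\|\le2/\omega$. This holds for $k=0$.

If it holds for $k-1$, then $\|N^0-I\|\le\omega<1$ and $\|N^1-N^0\|\le2\eta/\omega$. Hence $N^0$ is invertible and

$$1+\|T_k^1\|\le2+\frac{2\eta}{\omega(1-\omega)}\le\frac2\omega.$$

Conversely, let the lapse probability be $\epsilon-\eta$ after a lapse and $\epsilon$ otherwise. Then $E[\chi(\bar Z)]$ is the first coordinate of $\Gamma^K\mathbf1$, where

$$\Gamma=\begin{pmatrix}1-\epsilon&-\epsilon\\1-\epsilon+\eta&-(\epsilon-\eta)\end{pmatrix}.$$

This matrix has trace $1-2\epsilon+\eta$ and determinant $\eta$. Its eigenvalues are nonreal exactly when $\sqrt{2\epsilon}+\sqrt\eta>1$, and the observation above applies.

*(b)* Here $M_k^s$ involves only the last $k$ coordinates, so we regard it as a $2^k\times2^k$ matrix. We show by induction that $M_k^0$ is invertible and that $T_k^1$ has spectral radius at most one. This holds for $k=0$.

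Equation (7) becomes $N^s=(I-E^s)\otimes I+(E^sP)\otimes T_{k-1}^1$, where $E^s$ and $P$ are now $2\times2$. Triangularizing $T_{k-1}^1$ makes both $N^s$ block triangular. The diagonal blocks are

$$N^s(t)=\begin{pmatrix}1-e_0^s&te_0^s\\te_1^s&1-e_1^s\end{pmatrix},\qquad e_u^s=e_j(\bar x_j,u,s),$$

where $t$ ranges over the eigenvalues of $T_{k-1}^1$. Since $|t|\le1$ and $e_u^0<1/2$, each $N^0(t)$ is invertible. Moreover,

$$\det\{N^1(t)-\lambda N^0(t)\}=\prod_{u=0}^1\{1-e_u^1-\lambda(1-e_u^0)\}-t^2\prod_{u=0}^1(e_u^1-\lambda e_u^0).$$

For $0\le e\le e'<1/2$ and $|\lambda|>1$,

$$\begin{aligned}
|1-e'-\lambda(1-e)|^2-|e'-\lambda e|^2
&=1-2e'+|\lambda|^2(1-2e)-2(1-e-e')\operatorname{Re}\lambda\\
&\ge(|\lambda|-1)\{|\lambda|(1-2e)-(1-2e')\}>0.
\end{aligned}$$

The first product thus exceeds the second term in modulus, so the determinant is nonzero for $|\lambda|>1$. Hence $T_k^1=(N^0)^{-1}N^1$ has spectral radius at most one.

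*(c)* Let the first $K-1$ lapses be independent with probability $\epsilon$. At the last stage, let the probability be $\epsilon$ if at least two lapses have occurred, and $\epsilon-\eta'$ otherwise. Conditioning on the first $K-1$ stages gives

$$E[\chi(\bar Z)]=(1-2\epsilon)^K-2\eta'(1-\epsilon)^{K-2}(K\epsilon-1).$$

For $K>1/\epsilon$, this vanishes at a positive value of $\eta'$. That value tends to zero as $K\to\infty$, so it is eventually at most $\eta$. Lemma 1 completes the proof. ∎

**Proof of Theorem 5.** Let $P^z$ shift coordinate $j$ by $z$, and let $E^{s,z}$ be the diagonal matrix of probabilities that $Z_j=z$ given $Z_{j-1}=s$. The derivation of (7) now gives

$$N^s=E^{s,0}+\sum_{z\ne0}E^{s,z}T_{k-1}^zP^z.$$

For sufficiency, we may take $\epsilon=(2-\sqrt2)/4$. Put $t=1+\sqrt2$, and suppose that $\max_s\|T_{k-1}^s\|\le t$, which holds for $k=1$. Bounding each row gives

$$\|N^0-I\|\le\epsilon(1+t)=\tfrac12,\qquad\|N^s\|\le1-\epsilon+\epsilon t=\tfrac t2.$$

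So $N^0$ is invertible and $\max_s\|T_k^s\|\le t$. Induction and Lemma 1 prove sufficiency.

For necessity, we may take $(2-\sqrt2)/4<\epsilon<1/2$. Give each treatment a sign, using each sign at least twice, and let $f(a)$ be the product of the signs of $a_1,\dots,a_K$. Let lapses occur independently with probability $\epsilon$. A lapse that immediately follows another moves to a different treatment of the same sign. Every other lapse moves to a treatment of the opposite sign.

Then $f$ is an eigenvector of $M$. Its eigenvalue is the first coordinate of $\Gamma^K\mathbf1$, where

$$\Gamma=\begin{pmatrix}1-\epsilon&-\epsilon\\1-\epsilon&\epsilon\end{pmatrix}.$$

This matrix has trace one and determinant $2\epsilon(1-\epsilon)>1/4$. Its eigenvalues are therefore nonreal, and the observation preceding the proof of Theorem 4 gives a singular mechanism. ∎
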